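# A short proof of the sorting-and-blocking bound for permuted Lipschitz tensors with Gaussian noise

Claude

*Autonomous unpublished manuscript*

## 1 Permuted tensor model and main result

Fix an order $m\ge 2$ and a dimension $d$. For a tensor $A\in\mathbb R^{d\times\cdots\times d}$ of order $m$ and a permutation $\tau$ of $[d]$, write

$$(A\circ\tau)(i_1,\dots,i_m)=A(\tau(i_1),\dots,\tau(i_m)),\qquad \deg_A(i)=\frac1{d^{m-1}}\sum_{i_2,\dots,i_m}A(i,i_2,\dots,i_m).$$

Then $\deg_{A\circ\tau}=\deg_A\circ\,\tau$. We measure tensors and vectors by the root mean square of their entries, so that $\|A\|^2=d^{-m}\|A\|_F^2$ and $\|x\|^2=d^{-1}\sum_i x(i)^2$. Both norms are invariant under permutations. The setting below is that of Wang [9], whose main theorem we prove by a shorter argument.

**Definition 1 (Lipschitz tensors).** The class $\mathcal P(L)$ consists of the tensors $\Theta$ with

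$$|\Theta(\omega)-\Theta(\omega')|\le L|\omega-\omega'|_1/d\qquad\text{for all }\omega,\omega'\in[d]^m.$$

**Model 1 (Permuted signal with Gaussian noise).** We observe

$$\mathcal Y=\Theta\circ\sigma+\mathcal E.$$

The tensor $\Theta\in\mathcal P(L)$ and the permutation $\sigma$ are fixed and unknown. The entries of $\mathcal E$ are independent $N(0,1)$ variables.

**Remark 1.** In [9], $L=1$ and $\Theta$ is symmetric. We need neither restriction. If the noise is also meant to be symmetric, Proposition 1 below applies.

**Assumption 1 ($\beta$-monotone degree).** The vector $g=\deg_\Theta$ is non-decreasing and, for some $\beta\in[0,1]$,

$$|i-j|/d\le|g(i)-g(j)|^\beta\qquad\text{for all }i,j\in[d].$$

For $\beta>0$ this is the condition of [9]. We set $0^0=1$, so that $\beta=0$ allows a constant degree.

**Algorithm (Sorting and blocking).** The input is $\mathcal Y$ and an integer $k\in[d]$.

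1. *Sorting.* Choose $\hat\sigma$ so that $\deg_{\mathcal Y}\circ\,\hat\sigma^{-1}$ is non-decreasing, breaking ties by index.
2. *Blocking.* Cut $[d]$ into the $k$ intervals $\{i:\lceil ik/d\rceil=s\}$, $s\in[k]$, which have equal size when $k$ divides $d$. Their products cut $[d]^m$ into $k^m$ blocks. Let $B$ replace each entry of a tensor by the mean of its block, and return
$$\hat\Theta=B(\mathcal Y\circ\hat\sigma^{-1}).$$

The operator $B$ is an orthogonal projection of rank $k^m$. The risk is $\mathcal R(\hat\Theta,\Theta)=\mathbb E\|\hat\Theta-\Theta\|^2$.

**Theorem 1.1 (Error of sorting and blocking).** *Under Model 1 and Assumption 1, take $k=\lfloor d^{m/(m+2)}\rfloor$ and $C=48(Lm+1)^2$. Then*

$$\|\hat\Theta-\Theta\|^2\le C\Big(\underbrace{d^{-\frac{2m}{m+2}}}_{\text{statistical error}}+\underbrace{d^{-\beta(m-1)}}_{\text{algorithmic error}}\Big)$$

*with probability at least $1-2\cdot3^{-d}\ge1-d^{-1}$. The same bound holds for the risk $\mathcal R(\hat\Theta,\Theta)$.*

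**Remark 2 (The statement in [9]).** Theorem 1.1 of [9] attaches a probability to a bound on the risk, so we prove both readings. It also displays no constant, but one depending on $m$ is unavoidable.

To see this, take $\Theta(\omega)=(i_1+\dots+i_m)/d$, for which $L=\beta=1$, and let $d=t^{m+2}$ for an integer $t$. Every block-constant tensor is at squared distance at least $\frac m{12}(1-t^{-4})\,d^{-2m/(m+2)}$ from $\Theta$. For $m\ge13$ and large $t$, this exceeds the bound with $C=1$.

**Remark 3 (Earlier proofs).** For matrices, the estimator goes back to Chan and Airoldi [1]. The proof in [9] has four lemmas. One bounds the largest displacement of a node by treating near and far nodes separately. The other three are taken or adapted from [1], including the one that must handle the dependence between $\hat\sigma$ and the noise.

That route needs all $d$ degree errors to be $O(d^{-(m-1)/2})$ at once, whereas their maximum is larger by a factor of order $\sqrt{\log d}$. The matrix bounds in [1] and in Chatterjee and Mukherjee [2] do carry logarithms. Lee and Wang [6] extend the estimator to smoother tensors. As we recall it, their analysis also uses the largest displacement and carries a logarithm, but we could not consult the full text.

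The proof below uses only the mean-square displacement, and it removes the dependence by an identity in distribution. It needs no case analysis and no union bound over nodes or permutations, and it loses no logarithm.

**Remark 4 (Sources of the ideas).** That sorting reduces the distance to a monotone vector is classical [5]; see [3] for its use in statistics. We recall it being applied to sorted row sums in [7]. Estimators that sort and then project are also analysed in [2, 8]. Splitting a Gaussian vector into a linear statistic and an independent residual is standard, for example in selective inference [4]. We have not seen this splitting applied to the present estimator, as it is in Lemma 2.

*Proof of Theorem 1.1.* Put

$$Z=\mathcal E\circ\sigma^{-1},\qquad \varepsilon=\deg_Z,\qquad \pi=\sigma\circ\hat\sigma^{-1}.$$

Then $Z$ has the law of $\mathcal E$, and the sorted data are $\mathcal Y\circ\hat\sigma^{-1}=(\Theta+Z)\circ\pi$. By Step 1, $\pi$ is a function of $\varepsilon$, and $(g+\varepsilon)\circ\pi$ is non-decreasing. Define

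$$R(i_1,\dots,i_m)=\varepsilon(i_1),\qquad Z'=R+(Z-R)\circ\pi .$$

The sorted data can now be written as

$$\mathcal Y\circ\hat\sigma^{-1}=\Theta+\underbrace{Z'}_{\text{Lemma 2}}+\underbrace{(\Theta\circ\pi-\Theta)}_{\text{Lemma 1}}+\underbrace{(R\circ\pi-R)}_{\text{norm at most }2\|R\|}.\tag{1}$$

Apply the contraction $B$ and subtract $\Theta$. Entries of $\Theta$ in one block differ by at most $Lm/k$, so $\|B\Theta-\Theta\|\le Lm/k$. Together with Lemma 1 and $\|\varepsilon\|=\|R\|$, this gives

$$\|\hat\Theta-\Theta\|\le \frac{Lm}{k}+\|BZ'\|+Lm\,(2\|R\|)^\beta+2\|R\|.\tag{2}$$

Let $a=d^{-m/(m+2)}$, $b=d^{-(m-1)/2}$ and $T=\max\{1,\ \|R\|^2/b^2,\ \|BZ'\|^2/a^2\}$. Since $1/k\le2a$ and $b\le b^\beta$, the right side of (2) is at most $2(Lm+1)\sqrt T\,(a+b^\beta)$. Hence

$$\|\hat\Theta-\Theta\|^2\le8(Lm+1)^2\,T\,(a^2+b^{2\beta}).\tag{3}$$

It remains to bound $T$. The entries of $\varepsilon$ are independent $N(0,b^2)$ variables, and $Z'$ is standard Gaussian by Lemma 2. Therefore

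$$\|R\|^2/b^2\sim\chi^2_d/d,\qquad \|BZ'\|^2/a^2\sim\chi^2_{k^m}/n,\qquad n:=d^{\frac{m^2}{m+2}}\ge\max\{k^m,d\}.$$

So $\mathbb ET\le3$. For $s\ge r$, Markov's inequality applied to $e^{\chi_r^2/4}$ gives

$$\mathbb P(\chi^2_r>6s)\le2^{r/2}e^{-3s/2}\le3^{-s}.$$

Thus $\mathbb P(T>6)\le2\cdot3^{-d}$, and both claims follow from (3). $\square$

The two lemmas use the notation just introduced.

**Lemma 1 (Sorting error).** *For every value of the noise, $\|\Theta\circ\pi-\Theta\|\le Lm\,(2\|\varepsilon\|)^\beta$.*

**Lemma 2 (Noise after sorting).** *The tensor $Z'$ has the same law as $Z$.*

## 2 Proofs

*Proof of Lemma 1.* The rearrangement inequality [5, Theorem 368] states that

$$\sum_i x(\pi(i))\,y(i)\ge\sum_i x(i)\,y(i)$$

whenever $x\circ\pi$ and $y$ are non-decreasing. Equivalently, $\|x\circ\pi-y\|\le\|x-y\|$. Taking $x=g+\varepsilon$ and $y=g$ yields

$$\|g\circ\pi-g\|\le\|(g+\varepsilon)\circ\pi-g\|+\|\varepsilon\circ\pi\|\le2\|\varepsilon\|.$$

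Let $\delta(i)=|\pi(i)-i|/d$. By Assumption 1 and the concavity of $u\mapsto u^\beta$,

$$\|\delta\|^2\le\frac1d\sum_i|g(\pi(i))-g(i)|^{2\beta}\le\|g\circ\pi-g\|^{2\beta}\le(2\|\varepsilon\|)^{2\beta}.$$

The entry of $\Theta\circ\pi-\Theta$ at $(i_1,\dots,i_m)$ is at most $L(\delta(i_1)+\dots+\delta(i_m))$ in absolute value. The triangle inequality then gives $\|\Theta\circ\pi-\Theta\|\le Lm\|\delta\|$. $\square$

*Proof of Lemma 2.* The tensor $R$ is the orthogonal projection of $Z$ onto the tensors that depend only on the first index. As $Z$ is standard Gaussian, the residual $W=Z-R$ is independent of $R$, and so of $\varepsilon$.

For a fixed permutation $\tau$, the tensor $Z\circ\tau$ has the law of $Z$, and its residual is $W\circ\tau$. Hence $W\circ\tau$ has the law of $W$.

Now condition on $\varepsilon$. This fixes $R$ and $\pi$ and leaves the law of $W$ unchanged. So $R+W\circ\pi$ and $R+W$ have the same conditional law. $\square$

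## 3 Further remarks

**Symmetric noise.** Suppose $\mathcal E$ is symmetric, with independent $N(0,1)$ entries for $i_1\le\dots\le i_m$. Its covariance matrix is block diagonal, with all-ones blocks of size at most $m!$. This is the case $v=m!$ of the following statement.

**Proposition 1.** *In Model 1, let $\mathcal E$ instead be a centered Gaussian tensor with covariance at most $vI$, where $v\ge1$. Suppose that $\mathcal E\circ\tau$ has the law of $\mathcal E$ for every permutation $\tau$. Then Theorem 1.1 holds with $vC$ in place of $C$.*

*Proof.* Redefine $R=\mathbb E[Z\mid\varepsilon]$. By Gaussianity, $R$ is linear in $\varepsilon$, and $W=Z-R$ is independent of $\varepsilon$. Since $\deg_{Z\circ\tau}=\varepsilon\circ\tau$ carries the same information as $\varepsilon$,

$$W\circ\tau=Z\circ\tau-\mathbb E[Z\circ\tau\mid\deg_{Z\circ\tau}],$$

which has the law of $W$. Conditioning on $\varepsilon$ proves Lemma 2 as before. Also $\deg_R=\varepsilon$, so $\|\varepsilon\|\le\|R\|$, and (1)–(3) remain valid.

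Finally, $\operatorname{Cov}R+\operatorname{Cov}W=\operatorname{Cov}Z$ and $B$ is an orthogonal projection. So $R$ and $BZ'$ are centered Gaussian with covariances at most $vI$, of ranks at most $d$ and $k^m$. Diagonalizing these covariances shows that $\|R\|_F^2$ and $\|BZ'\|_F^2$ are stochastically dominated by $v\chi^2_d$ and $v\chi^2_{k^m}$. Hence $\mathbb ET\le3v$ and $\mathbb P(T>6v)\le2\cdot3^{-d}$. $\square$

**Other smoothers.** Identity (1) does not involve blocks. Under Model 1 and Assumption 1, let $S$ be any fixed map with $\|S(A)-S(A')\|\le\|A-A'\|$, such as the projection onto piecewise polynomials or onto a closed convex set. Then (1) and the two lemmas give

$$\mathbb E\|S(\mathcal Y\circ\hat\sigma^{-1})-\Theta\|^2\le2\,\mathbb E\|S(\Theta+\mathcal E)-\Theta\|^2+8(Lm+1)^2d^{-\beta(m-1)}.$$

The expectation on the right is the risk of $S$ when $\sigma$ is known.

**Non-Gaussian noise.** Lemma 1 is deterministic, but Lemma 2 relies on Gaussianity. The argument does not cover Bernoulli observations, which also lie outside the theorem of [9].
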